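# When Less is Worse: The Exact Approximation Ratio of Data Mixing at Every Lookahead Horizon

Claude

*Autonomous unpublished manuscript*

## Abstract

Online data mixing alternates $T$ parameter updates with one update of the domain weights. Das, Patel, Razaviyayn and Mirrokni recently argued that the horizon $T$ should grow with the training budget $N$. Their analysis assumes that the validation loss of the trained model is convex in the weights. We remove this assumption and determine what each horizon can guarantee. For smooth, strongly convex training and validation losses, we give a closed formula for the worst-case ratio between the best excess validation loss their algorithm finds and that of the optimal mixture. The upper and lower bounds match exactly, for every $T$ and every compact convex class of Hessians.

When the domains share a Hessian, a logarithmic horizon is indeed necessary. When the Hessians lie between $\mu I$ and $LI$ and differ by $\xi\in[4\mu,\sqrt{\mu L}]$, the best horizon for an isotropic validation loss is $\Theta(\mu L/\xi^2)$, independent of $N$. When they are otherwise unrestricted, the ratio increases with $T$, and the greedy choice $T=1$ is optimal. On one quadratic example, $T=1$ converges to the global optimum while every $T\ge2$ discards the only useful domain.

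## 1 Introduction

Choosing how much weight to give each training domain is a bilevel problem. The weights $w$ determine a trained model, and we want its validation loss $F(w)$ to be small. Retraining for every $w$ is too expensive, so online methods update $w$ after looking ahead only $T$ gradient steps. DoGE [4], for example, takes $T=1$.

Das et al. [3] study how to choose $T$ under a budget of $N$ parameter updates. Their bounds are minimized at $T=\Theta(\log N)$ with exact gradients and at $T=\Theta(\sqrt{N\log N})$ with stochastic gradients. They conclude that fewer, more accurate weight updates are preferable.

Both theorems assume that $F$ is convex. This holds for quadratic domain losses with a common Hessian and a convex validation loss. It can fail already for two quadratics with different Hessians. Das et al. point out that their estimate of the hypergradient error survives without convexity. However, an accurate gradient of a nonconvex function need not lead to a good mixture. We therefore ask how good a mixture each horizon is guaranteed to find.

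Our main **contributions** are:

**An exact ratio for every horizon.** We prove a global guarantee without convexity of $F$ (Theorem 6.3), and construct quadratic instances showing that its constant cannot be improved (Theorem 6.4). If some mixture attains the minimum validation loss, every fixed horizon with a finite ratio converges to the optimum at rate $O(1/N)$, with no bias term.

**Limits of the "less is more" principle.** Under convexity, the logarithmic horizon of [3] cannot be shortened (Corollary 6.5). Without convexity, both horizon prescriptions of [3] can have an infinite ratio where $T=1$ has a finite one. The best horizon is then set by how much the domains disagree about curvature (Corollaries 6.6 and 6.7).

## 2 Related Work

**Online Data Mixing.** The closest work is [3], whose algorithm we analyze unchanged. Ivanova and Ablin [7] study warm-started reweighting with an exact Hessian inverse. They characterize stable stationary points and show that fast weight updates favor sparse weights. Neither paper bounds the distance to global optimality for nonconvex $F$.

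**Truncated Hypergradients.** Shaban et al. [13] show that truncation bias decays exponentially, and obtain exact stationarity under rank and non-interference conditions. Ji et al. [8] prove that a constant number of unrolled steps leaves a nonvanishing stationarity error in general bilevel problems. Corollary 6.5 is a data-mixing counterpart of their bound. Mehmood et al. [9] study truncation as a way to reduce derivative error. Recent oracle lower bounds [5, 12] concern the cost of finding a stationary point. We instead measure the quality of the solution reached. To our knowledge, no earlier work determines this quantity as a function of the horizon.

**Tools.** Angles of positive definite matrices go back to Kantorovich and Wielandt [6]. The constant $3+2\sqrt2$ below is the classical threshold for positivity of $AB+BA$ [14]. Lemma B.1 extends a form of Wielandt's inequality from quadratics to smooth, strongly convex functions. Its proof combines interpolation inequalities in the manner of [15]. Applying a regret bound to a vector field that is not a gradient follows the idea of variational stability [10].

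## 3 Notation and Preliminaries

Unmarked norms are Euclidean or operator norms. We write $\Delta^m$ for the simplex, $x_+=\max\{x,0\}$, and $\angle(u,v)\in[0,\pi]$ for the angle between nonzero vectors. For $r\ge1$, let
$$\varphi(r)=\arcsin\frac{r-1}{r+1},\qquad\text{so that}\qquad \tan\frac{\varphi(r)}2=\frac{\sqrt r-1}{\sqrt r+1}.$$

**Fact 3.1** (Kantorovich; see [6]). If $A\succ0$ has condition number $r$, then $\max_y\angle(y,Ay)=\varphi(r)$. The maximum is attained in the plane of two extreme eigenvectors.

**Fact 3.2** (Exponential weights; see [1, 2]). Let $w_0$ be uniform and $w_{k+1}^{(j)}\propto w_k^{(j)}e^{-\alpha g_k^{(j)}}$, for arbitrary vectors $g_k$. Then $\|w_{k+1}-w_k\|_1\le\alpha\|g_k\|_\infty$, and for all $w\in\Delta^m$,
$$\sum_{k<K}\langle g_k,w_k-w\rangle\le\frac{\log m}{\alpha}+\frac\alpha2\sum_{k<K}\|g_k\|_\infty^2 .$$

## 4 Problem Formulation

There are $m\ge2$ domain losses $\ell_j:\mathbb R^d\to\mathbb R$ and a validation loss $V$. We normalize $\min_\theta V(\theta)=0$, so all validation losses are *excess* losses. Define
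$$\mathcal L(\theta,w)=\sum_jw^{(j)}\ell_j(\theta),\qquad \theta^*(w)=\arg\min_\theta\mathcal L(\theta,w),\qquad F(w)=V(\theta^*(w)).$$
Let $w^*$ minimize $F$ on $\Delta^m$, and let $F^*=F(w^*)$. We call an instance *realizable* if $F^*=0$.

**Algorithm 1** (Algorithm 2 of [3]). Start from $\theta_{0,0}=\theta_0$ and uniform $w_0$. In round $k=0,1,\dots$:

1. Obtain a Hessian estimate $H_k$.
2. For $i=0,\dots,T-1$, set $\theta_{k,i+1}=\theta_{k,i}-\eta\nabla\mathcal L(\theta_{k,i},w_k)$.
3. For each $j$, compute
$$g_k^{(j)}=-\eta\sum_{i<T}\big\langle\nabla V(\theta_{k,T}),\,(I-\eta H_k)^{T-1-i}\nabla\ell_j(\theta_{k,i})\big\rangle .$$
4. Set $w_{k+1}^{(j)}\propto w_k^{(j)}e^{-\alpha g_k^{(j)}}$ and $\theta_{k+1,0}=\theta_{k,T}$.

Running $K$ rounds costs $N=KT$ parameter updates. By *exact Hessians* we mean $H_k=\nabla^2\mathcal L(\theta^*(w_k),w_k)$. For quadratic losses with exact Hessians, and for all losses when $T=1$, the method coincides with exact unrolling (Algorithm 1 of [3]).

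Throughout, the domain Hessians lie between $\mu I$ and $LI$, with $\mu>0$, $\kappa=L/\mu$ and $0<\eta\le1/L$. The horizon enters through
$$p_T(h)=\eta\sum_{i<T}(1-\eta h)^i=\frac{1-(1-\eta h)^T}{h},\qquad \kappa_T=\frac{p_T(\mu)}{p_T(L)}\in[1,\kappa].$$
We also set $p_\infty(h)=1/h$, so $\kappa_1=1$ and $\kappa_\infty=\kappa$. For $h\in[\mu,L]$, the inequalities $1-\eta Th\le(1-\eta h)^T\le(1+\eta Th)^{-1}$ give
$$\frac1{\eta T}\le\frac1{p_T(h)}\le\frac1{\eta T}+h.\tag{1}$$

**Key insight.** Let $y=\theta^*(w_k)-\theta^*(w^*)$ be the displacement from the best attainable model. Ideally, the algorithm would evaluate $w^*$ by comparing $\nabla V$ with $y$. It actually compares $\nabla V$ with $p_T(H_k)By$, where $B$ is an averaged Hessian of the *optimal* mixture and $H_k$ belongs to the *current* one. If $H_k=B$, lookahead undoes the rotation caused by $B$. If they differ, it can add a second rotation.

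| Domain Hessians | Worst-case ratio | Best horizon |
|---|---|---|
| Identical | Tends to $1$ as $T\to\infty$ | $\Theta(\log N)$ |
| Within $\xi\in[4\mu,\sqrt{\mu L}]$ of each other | $\Theta(\kappa/T)$ for small $T$, infinite for large $T$ | $\Theta(\mu L/\xi^2)$ |
| Unrestricted | Increases with $T$ | $1$ |

*Table 1: Summary for an isotropic validation loss and $\eta=1/L$. In the first row, sufficiency of a logarithmic horizon is due to [3], who use a smaller $\eta$.*

## 5 Motivating Example and Initial Insights

Let $d=2$ and $V(\theta)=\frac12\|\theta\|^2$. There is one good domain and $m-1$ copies of a bad one:
$$\ell_1(\theta)=\tfrac12\theta^\top B\theta,\qquad \ell_j(\theta)=\tfrac12(\theta-y)^\top H(\theta-y)\quad(j\ge2),$$
$$B=\begin{pmatrix}50&-49\\-49&50\end{pmatrix},\qquad H=\begin{pmatrix}1&0\\0&100\end{pmatrix},\qquad y=\begin{pmatrix}3\\4\end{pmatrix}.$$
Training on the first domain alone minimizes $V$, so $F^*=0$.

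**Theorem 5.1** (Only the greedy horizon succeeds). Fix a sufficiently large $m$. Run Algorithm 1 with exact Hessians, $\eta=1/100$ and $\theta_0=y$.

- If $T=1$ and $\alpha$ is a small enough constant, then $\sum_kF(w_k)<\infty$. In particular, $F(w_k)\to0$.
- If $T\ge2$, then for every $\alpha>0$ we have $w_k^{(1)}\to0$ and $F(w_k)\to25/2$.

The proof is in Appendix A. Near the bad model, the good domain gains or loses weight according to the sign of
$$\langle y,p_T(H)By\rangle=212\,p_T(100)-138\,p_T(1).\tag{2}$$
The second coordinate gives the correct signal and the first a misleading one. Lookahead amplifies the first because the bad domain is flat there.

By comparison, the failure of $T=1$ in [3, Theorem 5.1] requires an initial distance that grows with $N$. For a fixed initialization and small $\alpha$, Theorem 6.3 shows that $T=1$ converges to the optimum in that example too.

## 6 Main Results: The Exact Price of a Horizon

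### 6.1 Matching Upper and Lower Bounds

Fix a nonempty compact convex set $\mathcal H$ of symmetric $d\times d$ matrices lying between $\mu I$ and $LI$.

**Assumption 6.1** (Domain losses). Each $\ell_j$ is $C^2$, with $\nabla^2\ell_j(\theta)\in\mathcal H$ for all $\theta$. The estimates $H_k$ also belong to $\mathcal H$.

**Assumption 6.2** (Validation loss). $V$ is $\mu_V$-strongly convex and $L_V$-smooth. We write $\kappa_V=L_V/\mu_V$ and $\theta_V=\arg\min V$.

The estimates $H_k$ need not be accurate. Unlike [3], we require strong convexity of $V$, but we assume neither convexity of $F$ nor bounded gradients. Define
$$\psi_T=\max_{H,B\in\mathcal H,\ y\ne0}\angle\big(y,\,p_T(H)By\big),\qquad t_T=\sqrt{\kappa_V}\,\tan\frac{\psi_T}2,$$
$$\boxed{\ \rho_T=\Big(\frac{1+t_T^2}{1-t_T^2}\Big)^2\ \text{ if }t_T<1,\qquad \rho_T=\infty\ \text{ otherwise.}\ }$$
For $\kappa_V=1$ and $\psi_T<\pi/2$, this is $\rho_T=\sec^2\psi_T$.

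**Theorem 6.3** (Upper bound). Suppose Assumptions 6.1 and 6.2 hold and $\rho_T<\infty$. Let
$$R=\max\Big\{\|\theta_0-\theta_V\|,\ \max_j\|\nabla\ell_j(\theta_V)\|/\mu\Big\}.$$
There is a constant $C$, depending only on $\mu,L,\mu_V,L_V,R$, such that for all $0<\alpha\le1/(C\rho_T)$ and $K\ge1$,
$$\min_{k<K}F(w_k)\le\rho_T(1+C\rho_T\alpha)\,F^*+\frac{C\rho_T\log m}{\alpha\,p_T(\mu)K}.$$
If $F^*=0$, then also $\sum_{k\ge0}F(w_k)\le C\rho_T\log m/(\alpha\,p_T(\mu))$, so $F(w_k)\to0$.

By (1), $p_T(\mu)K\ge\frac12\min\{\eta N,K/\mu\}$. For fixed $T$ and $\eta$, the choice $\alpha\asymp N^{-1/2}$ gives $\rho_TF^*+O(N^{-1/2})$. In the realizable case, a constant $\alpha$ gives $O(1/N)$.

**Theorem 6.4** (Lower bound). Fix $d\ge2$, $\mathcal H$, $\kappa_V$, $\eta$, $T$ and any $\rho<\rho_T$. There are quadratic losses satisfying Assumptions 6.1 and 6.2, and a point $\theta_0$, with the following property. For every $\alpha>0$, Algorithm 1 with exact Hessians satisfies
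$$\inf\big\{F(w):w\in\operatorname{conv}\{w_0,w_1,\dots\}\big\}>\rho F^*.$$
If $t_T>1$, the instance can be taken to be realizable.

The same holds with $\rho_\infty$ and $t_\infty$ in place of $\rho_T$ and $t_T$. In that case, a single instance works for all $(\eta,T)$ with $(1-\eta\mu)^T$ sufficiently small.

Thus $\rho_T$ is the exact worst-case ratio. It cannot be improved by tuning $\alpha$, running longer, or selecting or averaging iterates. The last statement covers both prescriptions of [3]: each has $(1-\eta\mu)^T\to0$ as $N\to\infty$, and exact gradients are admissible stochastic gradients. The proofs are in Appendices B and C.

### 6.2 The Optimal Horizon

We now evaluate $\rho_T$ in three regimes, with proofs in Appendix D. The first lies within the convex setting of [3].

**Corollary 6.5** (Identical Hessians). Let $\mathcal H=\{\operatorname{diag}(\mu,L)\}$ with $\mu<L$. Then $F$ is convex, $\psi_T=\varphi(\kappa/\kappa_T)$, and
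$$\rho_T=1+\big(\tfrac14+o(1)\big)\kappa_V(1-\eta\mu)^{2T}\qquad(T\to\infty).$$
Moreover, for each $T$ there is an instance with $V=\frac12\|\theta\|^2$ on which, for every $\alpha>0$, all iterates and their averages satisfy
$$F(w)-F^*\ge c\,(1-\eta\mu)^{2T}.$$
Here $c>0$, $m$, and an upper bound on $R$ depend only on $\mu,L,\eta$.

For fixed $\eta$, an error polynomially small in $N$ therefore requires $T=\Omega(\log N)$. The exponential bias term in [3, Theorem 6.4] cannot be replaced by one that decays faster than exponentially.

**Corollary 6.6** (Similar Hessians). Let $\kappa_V=1$, $\eta=1/L$ and $4\mu\le\xi\le\sqrt{\mu L}$. Put $T^*=\mu L/\xi^2$.

- Every $\mathcal H$ of diameter at most $\xi$ has $\rho_T\le48\kappa/T$ for all $T\le T^*$.
- Some $\mathcal H$ of diameter $\xi$ has $\rho_T\ge\kappa/(4T)$ for all $T$, and $t_T>1$ for all $T\ge16T^*$.

Hence the best worst-case ratio is $\Theta(\xi^2/\mu^2)$, and it is attained only at $T=\Theta(\mu L/\xi^2)$.

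In particular, a Hessian mismatch of $4\mu$ can trap long horizons, however large $L$ is.

**Corollary 6.7** (Unrestricted Hessians). Let $d\ge2$, $\mu<L$ and $\mathcal H=\{H:\mu I\preceq H\preceq LI\}$. Then $\psi_T=\varphi(\kappa)+\varphi(\kappa_T)$, and
$$\rho_T<\infty\iff\varphi(\kappa_V)+\varphi(\kappa)+\varphi(\kappa_T)<\pi/2 .$$
The ratio $\rho_T$ is nondecreasing in $T$, and strictly increasing while finite. Two special cases are:

| Validation loss | $\rho_1$ is finite | $\rho_\infty$ is finite |
|---|---|---|
| $\kappa_V=1$ | always, with $\rho_1=(\kappa+1)^2/(4\kappa)$ | iff $\kappa<3+2\sqrt2$ |
| $\kappa_V=\kappa$ | iff $\kappa<3+2\sqrt2$ | iff $\kappa<3$ |

**Remark 6.8.** Das et al. also propose the cheap estimate $H_k=\gamma I$. Then $p_T(H_k)$ causes no rotation. For $\gamma\in[\mu,L]$, the proof of Theorem 6.3 gives the ratio $\rho_1$ at every horizon. With unrestricted Hessians, $T\ge2$ and $\rho_1<\infty$, this estimate has a strictly better worst-case ratio than the exact Hessian.

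### 6.3 Extension to the Stochastic Case

The greedy guarantee extends to noisy gradients, for the model being trained. As in Algorithm 3 of [3], replace each gradient by a fresh, conditionally unbiased estimate, and use the same domain estimates in steps 2 and 3. We assume the noise has norm at most $\sigma$ almost surely.

**Theorem 6.9.** Suppose Assumptions 6.1 and 6.2 hold and $\rho_1<\infty$. Take $T=1$, $\eta=1/(L\sqrt N)$ and $\alpha=L\sqrt{\log m}$. Then
$$\mathbb E\min_{k<N}V(\theta_{k,0})\le\rho_1\Big(F^*+C\sqrt{\tfrac{\log m}{N}}\Big),$$
where $C$ depends only on $\mu,L,\mu_V,L_V,R,\sigma$.

The proof is in Appendix E.

### 6.4 Proof Sketch: Bounding Angles

We never compare $g_k$ with $\nabla F(w_k)$. Up to a tracking error, the regret of round $k$ against $w^*$ is $\langle\nabla V,p_T(H_k)By\rangle$. Fact 3.2 forces this quantity to be almost nonpositive in some round. In that round, the angle between $\nabla V$ and $y$ is essentially at least $\pi/2-\psi_T$. A sharp inequality then shows that moving along $-y$ can reduce $V$ by a factor of at most $\rho_T$.

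For the lower bound, we place a good and a bad model near the equality case of that inequality. The good domain then loses weight in every round.

## 7 Conclusion

We determined the exact approximation ratio of unrolled data mixing at every horizon. Long lookahead helps when the domains agree about curvature. As they disagree more, the best worst-case horizon shrinks, eventually to a single step.

Our results have several limitations. They require strongly convex losses. In the nonrealizable case, the upper bound concerns the best iterate. The lower bound concerns this family of algorithms from a worst-case initial model, and does not apply to all methods. Whether similar traps occur in large-scale training is an empirical question that we have not tested.

# Appendix

Since $\mathcal H$ is closed and convex, integrating the Hessian along a segment gives, for all $\theta,\theta',w$,
$$\nabla\mathcal L(\theta,w)-\nabla\mathcal L(\theta',w)=B(\theta-\theta')\quad\text{for some }B\in\mathcal H.\tag{3}$$
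Each gradient step is therefore a $(1-\eta\mu)$-contraction. We repeatedly use the following consequence.

**Invariant balls.** If $\|\nabla\mathcal L(x,w)\|\le\mu r$, then the ball of radius $r$ about $x$ contains $\theta^*(w)$ and is mapped into itself by the gradient step for $w$.

## A Quadratic Example in Section 5

**Lemma A.1** (Trap). Let $V$ satisfy Assumption 6.2, and let $H,B\in\mathcal H$. Given points $\theta_g,\theta_b$, put $y=\theta_b-\theta_g$ and $a=\nabla V(\theta_b)$. Define
$$\ell_1=\tfrac12(\theta-\theta_g)^\top B(\theta-\theta_g),\qquad \ell_j=\tfrac12(\theta-\theta_b)^\top H(\theta-\theta_b)\quad(j\ge2).$$
There is $C_0$, depending only on $\mu,L,L_V$, with the following property. Suppose that
$$-\langle a,p_T(H)By\rangle>\frac{C_0}{m}\|y\|\big(\|y\|+\|a\|\|B-H\|\big).\tag{4}$$
Run Algorithm 1 from $\theta_0=\theta_b$, with exact Hessians and any $\alpha>0$. Then $w_k^{(1)}$ decreases to $0$ and $F(w_k)\to V(\theta_b)$. Moreover, $\|\theta^*(w)-\theta_b\|\le\kappa\|y\|/m$ for every $w$ in the convex hull of the iterates.

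*Proof.* Write $\omega_k=w_k^{(1)}$ and $r=\kappa\|y\|/m$. We have $\nabla\mathcal L(\theta_b,w)=w^{(1)}By$. So whenever $w^{(1)}\le1/m$, the ball of radius $r$ about $\theta_b$ is invariant and contains $\theta^*(w)$.

Assume inductively that $\omega_0,\dots,\omega_k\le1/m$. All parameters through round $k$ then lie in this ball. We have
$$\nabla\ell_1(\theta)-\nabla\ell_2(\theta)=By+(B-H)(\theta-\theta_b),\qquad H_k=H+\omega_k(B-H).$$
Telescoping matrix powers gives
$$\|p_T(H_k)-p_T(H)\|\le\eta^2\sum_{i\ge1}i(1-\eta\mu)^{i-1}\|H_k-H\|\le\frac{\|B-H\|}{m\mu^2}.$$
Consequently,
$$g_k^{(1)}-g_k^{(2)}=-\langle a+\delta_1,\ p_T(H)By+\delta_2\rangle,$$
where $\|\delta_1\|\le L_Vr$ and $\|\delta_2\|\le2\|B-H\|r/\mu$. The second vector in this inner product has norm at most $3\kappa^2\|y\|$. The total effect of $\delta_1,\delta_2$ is thus at most the right side of (4), for a suitable $C_0$.

Hence $g_k^{(1)}-g_k^{(2)}$ is at least a positive constant independent of $k$. The bad domains all have the same score, so $\omega_k/(1-\omega_k)$ shrinks by at least a fixed factor. This completes the induction and gives $\omega_k\to0$. Finally, $\|\theta^*(w_k)-\theta_b\|\le\kappa\omega_k\|y\|\to0$. ∎

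*Proof of Theorem 5.1.* Both Hessians have spectrum in $[1,100]$. By Fact 3.1, $\psi_1\le\varphi(100)<\pi/2$, so Theorem 6.3 gives the claim for $T=1$.

Next, $By=(-46,53)^\top$, which gives (2). For $T\ge2$ we have $p_T(100)=0.01$ and $p_T(1)\ge0.0199$, so (2) is below $-0.6$. Apply Lemma A.1 with $\theta_g=0$ and $\theta_b=y$. A single $m$ satisfies (4) for all $T\ge2$. ∎

## B Proof of Theorem 6.3

**Lemma B.1** (A Wielandt inequality for convex functions). Let $V$ satisfy Assumption 6.2, with $\min V=0$. Let $\psi\in[0,\pi)$ satisfy $t:=\sqrt{\kappa_V}\tan(\psi/2)<1$, and put $\lambda=(1-t^2)/(1+t^2)$. If $y,z\ne0$ and $\angle(y,z)\le\psi$, then for every $x$,
$$\lambda^2V(x)\le V(x-y)+\frac{\|y\|}{\|z\|}\langle\nabla V(x),z\rangle_+ .$$

*Proof.* After scaling and translating, $\mu_V=1$ and $\theta_V=0$. By continuity we may assume $\kappa_V>1$ and $\psi>0$. Put $a=\nabla V(x)$ and $x'=x-y$.

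The function $h=V-\frac12\|\cdot\|^2$ is convex and $(\kappa_V-1)$-smooth, with $h(0)=0$ and $\nabla h(0)=0$. By [11, Theorem 2.1.5], for all $u,v$,
$$h(u)\ge h(v)+\langle\nabla h(v),u-v\rangle+\frac{\|\nabla h(u)-\nabla h(v)\|^2}{2(\kappa_V-1)}.$$
Add the cases $(u,v)=(x',x),(x',0),(x,0)$ with weights $\lambda$, $1-\lambda$ and $\lambda(1-\lambda)$. With $b=\nabla h(x)=a-x$ and $b'=\nabla h(x')$, use
$$\lambda\|b'-b\|^2+(1-\lambda)\|b'\|^2\ge\lambda(1-\lambda)\|b\|^2.$$
The result is
$$h(x')-\lambda^2h(x)\ge-\lambda\langle a-x,y\rangle+\frac n2\|a-x\|^2,\qquad n:=\frac{2\lambda(1-\lambda)}{\kappa_V-1}.$$

Let $s=\sqrt{1-\lambda^2}=2t/(1+t^2)$ and $M=s^2+n$. Substitute the definition of $h$ and complete the square in $x$:
$$\begin{aligned}
2\big(V(x')-\lambda^2V(x)\big)&\ge M\|x\|^2-2\langle x,(1-\lambda)y+na\rangle+\|y\|^2-2\lambda\langle a,y\rangle+n\|a\|^2\\
&\ge\frac1M\Big(\kappa_Vn\|y\|^2+ns^2\|a\|^2-2(\lambda s^2+n)\langle a,y\rangle\Big)\\
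&\ge\frac2M\Big(\sqrt{\kappa_V}\,ns\,\|a\|\|y\|-(\lambda s^2+n)\langle a,y\rangle\Big).
\end{aligned}$$
The second line uses $M-(1-\lambda)^2=\kappa_Vn$. Since $\lambda s^2/n=(\kappa_V-1)/(1+t^2)$, we have
$$\frac{\sqrt{\kappa_V}\,ns}{\lambda s^2+n}=\frac{2\sqrt{\kappa_V}\,t}{\kappa_V+t^2}=\sin\psi .$$
Also $\lambda s^2+n\le M$. Therefore
$$\lambda^2V(x)-V(x')\le\big(\langle a,y\rangle-\|a\|\|y\|\sin\psi\big)_+ .$$

If the right side is zero, we are done. Otherwise, since $\psi<\pi/2$, we have $\angle(a,y)=\pi/2-\psi-\varepsilon$ for some $\varepsilon>0$. The triangle inequality for angles gives $\angle(a,z)\le\pi/2-\varepsilon$. The right side is then
$$\|a\|\|y\|\big(\sin(\psi+\varepsilon)-\sin\psi\big)\le\|a\|\|y\|\sin\varepsilon\le\frac{\|y\|}{\|z\|}\langle a,z\rangle.\qquad∎$$

*Proof of Theorem 6.3.* The symbol $\lesssim$ and the constants $c_i$ depend only on $\mu,L,\mu_V,L_V,R$. We may take $\alpha\le1$. Write $p=p_T(\mu)\le1/\mu$, and
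$$\theta_k^*=\theta^*(w_k),\quad F_k=F(w_k),\quad a_k=\nabla V(\theta_k^*),\quad y_k=\theta_k^*-\theta^*(w^*),\quad e_k=\|\theta_{k,0}-\theta_k^*\|.$$

The ball of radius $R$ about $\theta_V$ is invariant for every $w$. On it, $\|\nabla\ell_j\|\le G:=2LR$. Strong convexity then gives
$$\|\theta^*(w)-\theta^*(w')\|\le(G/\mu)\|w-w'\|_1.$$
Assumption 6.2 and $F^*\le F_k$ give $\|a_k\|,\|y_k\|\lesssim\sqrt{F_k}$. Contraction gives $\|\theta_{k,i}-\theta_k^*\|\le e_k$ for all $i$.

**Step 1: the angle bound.** Define
$$z_k=p_T(H_k)\nabla\mathcal L(\theta_k^*,w^*),\qquad D_k=\langle a_k,z_k\rangle/p .$$
By (3), $z_k=p_T(H_k)B_ky_k$ for some $B_k\in\mathcal H$. If $y_k\neq0$, then $\angle(y_k,z_k)\le\psi_T$ and $\|z_k\|\ge p_T(L)\mu\|y_k\|\ge(p\mu/\kappa)\|y_k\|$. Lemma B.1 gives
$$F_k\le\rho_T\big(F^*+(\kappa/\mu)(D_k)_+\big).\tag{5}$$
This also holds if $y_k=0$, since then $F_k=F^*$.

**Step 2: comparison with the update.** By the definition of $g_k$,
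$$\|g_k\|_\infty\le pG(\|a_k\|+L_Ve_k)\lesssim p(\sqrt{F_k}+e_k).\tag{6}$$
The vector $\nabla\mathcal L(\theta_{k,i},w^*)-\nabla\mathcal L(\theta_{k,i},w_k)$ is within $2Le_k$ of $\nabla\mathcal L(\theta_k^*,w^*)$. Hence
$$\langle g_k,w_k-w^*\rangle=\langle\nabla V(\theta_{k,T}),z_k+r_k\rangle,\qquad\|r_k\|\le2Lpe_k.$$
Using $\|z_k\|\le pL\|y_k\|$, we obtain
$$\big|\langle g_k,w_k-w^*\rangle-pD_k\big|\lesssim p\big(e_k\sqrt{F_k}+e_k^2\big)\lesssim p\big(\alpha F_k+e_k^2/\alpha\big).\tag{7}$$

**Step 3: tracking.** One round contracts by $(1-\eta\mu)^T=1-\mu p$. By Fact 3.2,
$$e_{k+1}\le(1-\mu p)e_k+(G/\mu)\alpha\|g_k\|_\infty .$$
Put $\beta=\mu p/2$. For $\alpha$ below a constant, (6) gives $e_{k+1}\le(1-\beta)e_k+\beta c_1\alpha\sqrt{F_k}$. By convexity of the square,
$$e_{k+1}^2\le(1-\beta)e_k^2+\beta c_1^2\alpha^2F_k.$$
Summing and using $e_0\le2R$,
$$p\sum_{k<K}e_k^2\lesssim1+\alpha^2p\sum_{k<K}F_k.\tag{8}$$

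**Step 4: regret.** Combining Fact 3.2 with (6)–(8) yields
$$\sum_{k<K}D_k\le c_2\Big(\frac{\log m}{\alpha p}+\alpha\sum_{k<K}F_k\Big).\tag{9}$$
So some $k<K$ satisfies $D_k\le c_2\big(\alpha F_k+\log m/(\alpha pK)\big)$. For this $k$, (5) gives
$$(1-c_3\rho_T\alpha)F_k\le\rho_TF^*+\frac{c_3\rho_T\log m}{\alpha pK},\qquad c_3=c_2\kappa/\mu .$$
Taking $c_3\rho_T\alpha\le1/2$ proves the first claim.

If $F^*=0$, then $D_k\ge\mu F_k/(\kappa\rho_T)$ for every $k$. This follows from (5) when $F_k>0$, and from $a_k=0$ when $F_k=0$. Substituting in (9) and letting $K\to\infty$ proves the second claim. ∎

## C Proof of Theorem 6.4

If $\psi_T=0$, then $\rho_T=1$ and any instance with $F^*>0$ suffices. Otherwise, choose $H,B,y$ attaining $\psi_T$, and put $z=p_T(H)By$. Pick $t\in(0,t_T)$ with $t\le1$, and set
$$\zeta=t/\sqrt{\kappa_V},\qquad\psi=2\arctan\zeta<\psi_T,\qquad\lambda=\frac{1-t^2}{1+t^2}.$$

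Choose orthonormal coordinates in which $y$ and $z$ lie in the first coordinate plane, at polar angles $\psi/2$ and $\psi/2-\psi_T$ respectively. Define
$$V(\theta)=\tfrac12\|\theta\|^2+\tfrac12(\kappa_V-1)\theta_2^2,\qquad\theta_b=(\kappa_V\zeta,\,1),\qquad\theta_g=\lambda(-\kappa_V\zeta,\,1),$$
where all further coordinates of $\theta_b,\theta_g$ are zero. Then $V(\theta_g)=\lambda^2V(\theta_b)$. Since $(1-\lambda)/(1+\lambda)=\kappa_V\zeta^2$,
$$\theta_b-\theta_g=\kappa_V\zeta(1+\lambda)\,(1,\zeta).\tag{10}$$
This is a positive multiple of $y$. Rescale $y$, and with it $z$, so that $y=\theta_b-\theta_g$.

The gradient $a=\nabla V(\theta_b)=\kappa_V(\zeta,1)$ has polar angle $\pi/2-\psi/2$. Hence
$$-\langle a,z\rangle=\|a\|\|z\|\sin(\psi_T-\psi)>0.\tag{11}$$
Lemma A.1 therefore applies for all large $m$. It gives $F(w)\ge V(\theta_b)-O(1/m)$ on the convex hull of the iterates, uniformly in $\alpha$. On the other hand, training on domain 1 alone shows that $F^*\le\lambda^2V(\theta_b)$.

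If $t_T\le1$, choose $t$ so close to $t_T$ that $\lambda^{-2}>\rho$, and then take $m$ large. If $t_T>1$, choose $t=1$, which gives $F^*=0$.

For the last statement, carry out the construction with $p_\infty(H)=H^{-1}$. We have $\|p_T(H)-H^{-1}\|\le(1-\eta\mu)^T/\mu$. So at least half of the margin in (11) remains whenever $(1-\eta\mu)^T$ is small enough. A single $m$ satisfies (4) for all such $(\eta,T)$. ∎

## D Proofs for Section 6.2

*Proof of Corollary 6.5.* The map $\theta^*(w)$ is affine, so $F$ is convex. Put $q=(1-\eta\mu)^T$. The matrix $p_T(H)H$ is positive definite with condition number $\kappa/\kappa_T$, and
$$\frac\kappa{\kappa_T}-1=\frac{q-(1-\eta L)^T}{1-q}.$$
This expression is positive for every $T$ and equals $(1+o(1))q$. Fact 3.1 gives the formula for $\psi_T$, and hence $\tan(\psi_T/2)\sim q/4$. The expansion follows from $\rho_T-1\sim4t_T^2$. We also get $\psi_T\ge c'q$ for all $T$, with $c'=c'(\mu,L,\eta)>0$.

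Now use Appendix C with $\kappa_V=1$ and $\psi=\psi_T/2$, so that $\zeta=\tan(\psi_T/4)<1$. The points $\theta_b,\theta_g$ have norm at most $\sqrt2$, so $R$ is bounded. By (10), $\zeta\le\|y\|\le3\zeta$. Also $\|a\|\ge1$ and $\|z\|\ge\eta\mu\|y\|$.

The margin (11) is thus at least $\eta\mu\|y\|\sin(\psi_T/2)\ge\eta\mu\|y\|\zeta$. Since $B=H$, condition (4) holds for any $m\ge2$ with $m>3C_0/(\eta\mu)$, independently of $T$.

Finally, $\theta^*(w)=\theta_g+(1-w^{(1)})y$ and $\theta_g\perp y$. Whenever $w^{(1)}\le1/m$,
$$F(w)-F^*=\tfrac12(1-w^{(1)})^2\|y\|^2\ge\zeta^2/8\ge cq^2.\qquad∎$$

*Proof of Corollary 6.6.* **Upper bound.** Let $\tau=\eta T\le\mu/\xi^2$, so that $\tau\mu\le\tau\xi\le1$. Fix $H,B\in\mathcal H$ and $y\ne0$. Put $P=p_T(H)$ and $u=Py$.

By (1), $P^{-1}=I/\tau+W$, where $W$ commutes with $H$ and $0\preceq W\preceq H$. Thus $y=u/\tau+Wu$ and $\langle u,HWu\rangle\ge\|Wu\|^2$. Set
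$$Q=\langle u,Bu\rangle/\tau+\|Wu\|^2.$$
Writing $B=H+(B-H)$, we get
$$\langle y,PBy\rangle=\langle u,By\rangle\ge Q-\xi\|u\|\|Wu\|\ge Q/2,$$
where the last step uses $\xi^2\|u\|^2\le\langle u,Bu\rangle/\tau$.

Next, $\|y\|^2\le2\|u\|^2/\tau^2+2\|Wu\|^2\le2Q/(\mu\tau)$. Also $\|PB\|\le\|PH\|+\tau\xi\le2$, so
$$\|PBu\|^2\le\|PBP\|\langle u,Bu\rangle\le2\tau\langle u,Bu\rangle.$$
It follows that
$$\|PBy\|\le\sqrt{2\langle u,Bu\rangle/\tau}+2\|Wu\|\le\sqrt{6Q}.$$
Together these bounds give $\cos\psi_T\ge\sqrt{\mu\tau/48}$. Hence $\rho_T\le48\kappa/T$.

**Lower bound.** The hypotheses give $\kappa\ge16T^*\ge16$. Let $H=\operatorname{diag}(\mu,L)$. Let $B$ be its conjugate by a rotation through an angle $\vartheta$ with $(L-\mu)\sin\vartheta=\xi$. Then
$$\|B-H\|=\xi,\qquad B_{12}^2=\xi^2\cos^2\vartheta,\qquad\sin^2\vartheta\le\frac{\kappa}{(\kappa-1)^2}<\frac15.$$
Let $\mathcal H$ be the segment from $H$ to $B$.

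Since $p_T(L)=1/L$, (1) gives $\frac12\min\{T,\kappa\}\le\kappa_T\le T$. The pair $(H,H)$ shows that
$$\rho_T\ge\sec^2\varphi(\kappa/\kappa_T)\ge\frac{\kappa}{4\kappa_T}\ge\frac\kappa{4T}.$$

Now let $T\ge16T^*$. Then $\kappa_T\ge8T^*$, so $(\kappa_T-1)^2/\kappa_T>\kappa_T-2\ge6T^*$. The symmetric part of $L\,p_T(H)B=\operatorname{diag}(\kappa_T,1)B$ has determinant
$$\kappa_T\mu L-\tfrac14(\kappa_T-1)^2B_{12}^2<\kappa_T\xi^2\big(T^*-\tfrac65T^*\big)<0.$$
Some $y$ therefore has $\langle y,p_T(H)By\rangle<0$. Thus $\psi_T>\pi/2$ and $t_T>1$.

The horizon $\lfloor T^*\rfloor$ achieves a ratio of at most $96\kappa/T^*$. Hence every optimal horizon lies in $[T^*/384,\,16T^*)$, and the optimal ratio is $\Theta(\kappa/T^*)=\Theta(\xi^2/\mu^2)$. ∎

*Proof of Corollary 6.7.* The function $p_T$ is nonincreasing on $[\mu,L]$, so $p_T(H)$ has condition number at most $\kappa_T$. Fact 3.1 and the triangle inequality give $\psi_T\le\varphi(\kappa)+\varphi(\kappa_T)$.

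The class $\mathcal H$ is invariant under orthogonal conjugation. Within one plane, we may therefore choose $B$ to rotate $y$ counterclockwise by $\varphi(\kappa)$. We may then choose $H$ so that $p_T(H)$ rotates $By$ counterclockwise by $\varphi(\kappa_T)$. The sum is less than $\pi$, so equality holds.

The identity $\tan(\pi/4-\varphi(\kappa_V)/2)=1/\sqrt{\kappa_V}$ shows that $t_T<1$ exactly when $\psi_T+\varphi(\kappa_V)<\pi/2$.

For monotonicity, put $u=1-\eta\mu$ and $v=1-\eta L$, so $u>v\ge0$ and $\kappa_T=\sum_{i<T}u^i/\sum_{i<T}v^i$. The difference $\kappa_{T+1}-\kappa_T$ has the sign of
$$\sum_{i<T}(uv)^i\big(u^{T-i}-v^{T-i}\big)>0.$$
The table follows from $\varphi(3+2\sqrt2)=\pi/4$ and $\varphi(3)=\pi/6$. ∎

## E Proof of Theorem 6.9

Write $\theta_k=\theta_{k,0}$, and let $\mathbb E_k$ denote expectation conditional on the history before round $k$. Constants may now also depend on $\sigma$. The iterates stay within $R+\sigma/\mu$ of $\theta_V$. Hence $\|g_k\|_\infty\lesssim\eta$ and $\|\theta_{k+1}-\theta_k\|\lesssim\eta$. Define
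$$D_k=\langle\nabla V(\theta_k),\nabla\mathcal L(\theta_k,w^*)\rangle,\qquad Y_k=\langle g_k,w_k-w^*\rangle+V(\theta_k)-V(\theta_{k+1}).$$

Let $\widetilde\nabla$ denote a stochastic gradient. Averaging over the validation noise first,
$$\mathbb E_k\langle g_k,w_k-w^*\rangle=\mathbb E_k\big\langle\nabla V(\theta_{k+1}),\ \theta_{k+1}-\theta_k+\eta\widetilde\nabla\mathcal L(\theta_k,w^*)\big\rangle .$$
Convexity gives $\langle\nabla V(\theta_{k+1}),\theta_{k+1}-\theta_k\rangle\ge V(\theta_{k+1})-V(\theta_k)$. In the remaining term, replacing $\nabla V(\theta_{k+1})$ by $\nabla V(\theta_k)$ costs $O(\eta^2)$. Therefore $\eta D_k\le\mathbb E_kY_k+O(\eta^2)$.

Since $|Y_k|\lesssim\eta$, the martingale sum $Z=\sum_{k<N}(\mathbb E_kY_k-Y_k)$ satisfies $\mathbb E|Z|\lesssim\eta\sqrt N$. Fact 3.2 gives, on every sample path,
$$\eta\sum_{k<N}D_k\le\frac{\log m}\alpha+O\big((1+\alpha)\eta^2N\big)+V(\theta_0)+|Z|.$$
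With the stated step sizes, $\mathbb E(\min_{k<N}D_k)_+\lesssim\sqrt{(\log m)/N}$.

Finally, apply Lemma B.1 with $x=\theta_k$, $y=\theta_k-\theta^*(w^*)$ and $z=\nabla\mathcal L(\theta_k,w^*)$. By (3), $\angle(y,z)\le\psi_1$ and $\|z\|\ge\mu\|y\|$. Hence
$$V(\theta_k)\le\rho_1\big(F^*+(D_k)_+/\mu\big),$$
which also holds when $y=0$. Minimizing over $k$ and taking expectations completes the proof. ∎
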